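\documentclass[11pt,reqno]{amsart}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\n}{\mathbf{n}}
\begin{document}

\title[Capacity Cost of Cooperative Beam Tracking]{High-Power Capacity Cost of Cooperative Optical Beam Tracking under Brownian Boresight Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The beams of a two-way optical link carry data and also keep the link aligned. When a laser drifts away from the axis of its own receiver, only the opposite station can sense the error, and sensing it consumes capacity. We determine this cost on a fixed horizon as the photon rate~$\nu$ grows. We assume Brownian drift, smooth circular beams, no dark current or propagation delay, and unrestricted modulation and steering bandwidth. Under a bounded, nondegenerate diffusive fade, the best throughput in each direction is $(V+o(1))\nu^{2/3}$ nats below the Poisson capacity. The constant~$V$ is explicit. It depends on the beam pattern~$g$ only through its curvature at the peak and the Lipschitz constant of~$\sqrt{\log(1/g)}$, and for a given curvature the Gaussian beam is the worst. Without fade we obtain the constant within a factor of two. If the beam amplitude has a simple zero, as the Airy pattern does, then $V=0$ and the cost has exact order~$\sqrt{\nu\log\nu}$. Both directions attain these limits at once, without a side channel.
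\end{abstract}

\maketitle

\section{Introduction}
A free-space optical link with narrow beams works only while each station keeps its beam on the other. In \textit{cooperative beam tracking}, each station uses the light it receives as a guide for the light it sends~\cite{GK}. Komaee~\cite{Komaee} gave a stochastic model of such a link, built on the point process observations of Rhodes and Snyder~\cite{RS}, and proposed a control law aimed at maximizing the received energy. In that model the photon rate at one station is governed by the pointing error of the other. The beams are both beacons and data carriers, but the data modulation is treated as an external disturbance. Behind the energy criterion lies a more basic question: how much data can the link carry when it must pay for its own alignment?

The question is sharpest when the laser axis, taken in~\cite{Komaee} to be parallel to the receiver axis, is allowed to drift. A station cannot see this \textit{boresight offset} on its own detector. The offset has to be inferred from photon counts at the opposite station and reported back over the other beam, which has the same problem. Coding, estimation, and decentralized control then form a single problem.

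The capacity of an aligned photon channel was found by Kabanov~\cite{Kabanov} and Davis~\cite{Davis}. Fading was treated by Chakraborty and Narayan~\cite{CN}, and finite-length corrections by Sakai, Tan, and Kova\v{c}evi\'c~\cite{STK}. Capacity studies that include pointing errors, such as~\cite{FH,Safi}, take the distribution of the error as given. The pointing controller of Komaee, Krishnaprasad, and Narayan~\cite{KKN} uses measurements made at the far station, but receives them over a separate link. For joint communication and tracking of a moving target, inner and outer bounds that do not coincide are given in~\cite{MBDC}. We know of no earlier result that gives the capacity lost to tracking in a photon-counting link, with matching bounds over all codes and controllers.

In this paper we obtain such bounds for Brownian offsets, on a fixed horizon, as the photon rate~$\nu$ tends to infinity. The model has no dark current, propagation delay, or bandwidth limit. For every smooth circular beam we find the coefficient of~$\nu^{2/3}$ in the lost throughput, exactly under a nondegenerate diffusive fade and within a factor of two without fade. The coefficient depends on the whole beam pattern. It vanishes if the amplitude has a simple zero, and we show that the loss then has order exactly~$\sqrt{\nu\log\nu}$. The lost \emph{energy}, in contrast, is at least of order~$\nu^{2/3}$ for all of these beams.

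Several ideas come from elsewhere. The exponent~$2/3$ is familiar from noisy optimization of a drifting function~\cite{BGZ}. Bounding Fisher information by cost and applying the van Trees inequality is a known method in adaptive control~\cite{ZS}. Locating a source with few photons by means of an intensity zero is the principle of MINFLUX microscopy~\cite{MINFLUX}. Our data code is a version of the stop-feedback code of Polyanskiy, Poor, and Verd\'u~\cite{PPV}.

\section{System Description}
Each of two stations, $a$ and~$b$, has a steerable platform carrying a laser, a lens, and a position-sensitive photodetector. The positions of the detected photons show the direction of the line of sight relative to the lens axis. The laser points along that axis plus an unknown offset. A station chooses the intensity and the heading of its beam, and the two beams are the only connection between the stations.

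The following informal calculation explains the results and is not used in the proofs. An aligned link with peak rate~$\nu$ carries $\nu/e$ nats per unit time, using fast on--off keying with duty cycle~$1/e$. A symbol that arrives with relative intensity $x\in(0,1)$ costs $\log(1/x)$ nats for each photon it produces. Let $g(\xi)$ be the relative intensity at pointing error~$\xi$. A deliberately mispointed symbol, which we call a \textit{probe}, costs $\log(1/g)$ per photon and yields Fisher information $\|\nabla\log g\|^2$ per photon about the offset. The best ratio of these two quantities sets the price of information. A tracking loop of bandwidth~$\omega$ leaves a squared error of order~$1/\omega$ and needs information at a rate of order~$\omega^2$. Minimizing $\nu/\omega+\omega^2$ gives~$\nu^{2/3}$.

Near a zero of the beam the ratio is unbounded. An ``off'' symbol can be sent by leaving the laser on and placing a dark ring on the receiver. A bounded number of leaked photons, each costing about~$\log\nu$, then suffices for one correction of the heading. Minimizing $\nu/\omega+\omega\log\nu$ gives~$\sqrt{\nu\log\nu}$.

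The difficulty in using probes is that they must be part of the codeword, since symbols known in advance carry no data. The receiver can therefore recognize the leaked photons only after decoding. Decoding and reporting must both happen within the response time of the loop, and at almost no cost in rate.

\section{The Model}\label{sec:model}
We use the model of~\cite{Komaee}, with a boresight offset, a general beam pattern, a specific fade process, and modulation chosen by the stations. The superscript $i\in\{a,b\}$ refers to a station and to the beam it \emph{transmits}, and $j$ denotes the opposite station. The horizon~$T$ is fixed and logarithms are natural.

Station~$i$ selects a modulation $m_t^i\in[0,1]$ and a heading $\theta_t^i\in\mathbb{R}^2$. In~\cite{Komaee} the heading is the output of a linear servo. With the impulsive inputs and the invertibility hypothesis of Lemma~1 there, the servo follows any piecewise constant command up to its own noise, and our schemes use only such commands. We absorb this noise and the line of sight into a process~$\phi_t^i$. The pair $(\phi^a,\phi^b)$ is the output of a linear stochastic differential equation with bounded coefficients, additive Wiener noise, and a deterministic initial state. Its two components may be correlated. The pointing error of beam~$i$ is
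\begin{equation}\label{eq:error}
\xi_t^i=\theta_t^i-\phi_t^i+z_t^i,\qquad z_t^i=\sqrt q\,w_t^i
\end{equation}
where $q>0$ and $w^i$ is a standard planar Wiener process. In particular, acquisition is complete at time~$0$.

The beam pattern is $g=\varphi^2$. The amplitude $\varphi:\mathbb{R}^2\to[-1,1]$ is circularly symmetric and smooth, with bounded derivatives of every order. We assume that, for some $\rho>0$,
\begin{equation}\label{eq:pattern}
g(\xi)=1-\rho\|\xi\|^2+O(\|\xi\|^4),\qquad \sup_{\|\xi\|\geqslant r}g(\xi)<1\quad\text{for all }r>0
\end{equation}
Examples are the Gaussian beam $g=\exp(-\rho\|\xi\|^2)$ of~\cite{Komaee} and the Airy pattern $\varphi=2J_1(\|\xi\|)/\|\xi\|$. We also write $g(r)$ and $\varphi(r)$ for the radial profiles. A \textit{simple zero} is a radius~$r_0$ with $\varphi(r_0)=0\neq\varphi'(r_0)$.

The fade of beam~$i$ is $f_t^i=F(\beta_t^i)$, where $\beta^i$ is a standard scalar Wiener process. The function~$F$ has two bounded continuous derivatives and satisfies $0<f_-\leqslant F\leqslant f_+<\infty$. We call the fade \textit{nondegenerate} if $F'\neq0$ almost everywhere. A constant~$F$ describes a link without fade. The stations do not observe $\phi$, $z$, or~$f$ directly.

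Station~$j$ detects photons of beam~$i$ at the rate
\begin{equation}\label{eq:rate}
\lambda_t^i=\nu f_t^ix_t^i,\qquad x_t^i=m_t^i\,g(\xi_t^i)
\end{equation}
We construct them by thinning a Poisson process of \textit{candidates} with rate~$\nu f_+$. As in~\cite{Komaee}, the detector is unbounded, and a photon detected at time~$t$ has position $\theta_t^j-\phi_t^j$ plus an independent centered Gaussian vector with a fixed covariance.

Station~$i$ holds an infinite sequence~$W^i$ of independent fair bits. The stations share a random variable~$U$, which serves as a codebook. The objects $W^i,w^i,\beta^i$ $(i=a,b)$, $U$, $(\phi^a,\phi^b)$, and the noises that generate the photons are mutually independent. A scheme is \textit{admissible} if $(m^i,\theta^i)$ is predictable with respect to $W^i$, $U$, and the photons detected at station~$i$. At time~$T$, station~$j$ forms a guess~$\hat W^i$ of~$W^i$ from its own information. Let $K^i$ be the number of bits of this guess that precede its first error. The \textit{throughput} and the \textit{deficit} of beam~$i$, in nats, are
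\begin{equation}\label{eq:deficit}
B^i=\E[K^i]\log2,\qquad D^i=\frac{\nu}{e}\int_0^T\E[f_t^i]\,dt-B^i
\end{equation}
The first term of~$D^i$ is the Poisson capacity, averaged over the fade and integrated over the horizon. We want to make both deficits small.

All limits are taken as $\nu\to\infty$ with the rest of the model fixed. Schemes may depend on~$\nu$, and $C$ denotes constants that do not.

\section{The Control and Coding Problem}
We first recall the results that we use. Let $N$ be a unit-rate Poisson process under a measure~$P_0$, and let $\lambda\geqslant0$ be bounded and predictable. Then
\begin{equation}\label{eq:Z}
Z_t(\lambda)=\exp\Bigl(\int_0^t(1-\lambda_s)\,ds\Bigr)\prod_{s\leqslant t:\,dN_s=1}\lambda_s
\end{equation}
is a martingale, and $N$ has intensity~$\lambda$ under $Z_T(\lambda)P_0$~\cite{Bremaud}. If $\lambda_t$ is a functional of a random element~$X$ and of the past of~$N$, then under this measure
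\begin{equation}\label{eq:MI}
I(X;N)=\E\int_0^T\bigl(\lambda_t\log\lambda_t-\hat\lambda_t\log\hat\lambda_t\bigr)dt
\end{equation}
where $\hat\lambda$ is the intensity of~$N$ given only its own past~\cite{Kabanov,Davis}. Finally, let $p\geqslant2$. If $M$ is a martingale with $M_0=0$ and jumps at most~$\epsilon$ in size, and $X,Y$ are real random variables with $\E[Y|X]=0$, then~\cite{Burkholder,LLP,Rio}
\begin{align}
\|M_t\|_{p}&\leqslant C_p\bigl(\|\langle M\rangle_t^{1/2}\|_{p}+\epsilon\bigr)\label{eq:BR}\\
\|X+Y\|_p^2&\leqslant\|X\|_p^2+(p-1)\|Y\|_p^2\label{eq:Rio}
\end{align}
Here $\|\cdot\|_p$ is the $L^p$ norm.

For a radius~$r$ with $0<g(r)<1$, define
\begin{equation}\label{eq:kappa}
\kappa_r=\frac{g'(r)^2}{g(r)^2\log(1/g(r))},\qquad\kappa=\sup_r\kappa_r
\end{equation}
Letting $r\to0$ shows that $4\rho\leqslant\kappa\leqslant\infty$. The derivative of $\sqrt{\log(1/g(r))}$ has magnitude $\sqrt{\kappa_r}/2$. Thus $\kappa$ is finite exactly when $g$ has no zero and $\sqrt{\log(1/g)}$ is Lipschitz, and the Lipschitz constant is then~$\sqrt\kappa/2$. We set
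\begin{equation}\label{eq:V}
V=3\left(\frac{2q\rho^2}{e^2\kappa}\right)^{1/3}\int_0^T\E\bigl[(f_t^i)^{2/3}\bigr]dt
\end{equation}
with $V=0$ if $\kappa=\infty$. For finite~$\kappa$ we define the loop bandwidth $\omega_\kappa(f)=(\kappa\rho q^2\nu f/(2e))^{1/3}$. It satisfies
\begin{equation}\label{eq:omega}
\frac{\nu\rho qf}{e\,\omega_\kappa(f)}=\frac{2\,\omega_\kappa(f)^2}{q\kappa}=\left(\frac{2q\rho^2}{e^2\kappa}\right)^{1/3}(\nu f)^{2/3}
\end{equation}
The statements below all refer to the model of section~\ref{sec:model}.

\begin{theorem}\label{thm:sharp}
There are admissible schemes with $D^i\leqslant(V+o(1))\nu^{2/3}$ for $i=a$ and $i=b$ simultaneously. If the fade is nondegenerate, all admissible schemes satisfy
\begin{equation*}
D^i\geqslant(V-o(1))\nu^{2/3},\qquad i=a,b
\end{equation*}
For any other~$F$, including a constant one, this lower bound holds with $V/2$ in place of~$V$.
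\end{theorem}

\begin{theorem}\label{thm:null}
For every pattern and every~$F$ there is $c>0$ such that, for large~$\nu$, all admissible schemes satisfy
\begin{equation*}
D^i\geqslant c\sqrt{\nu\log\nu},\qquad i=a,b
\end{equation*}
If $\varphi$ has a simple zero, there are admissible schemes with $D^i=O(\sqrt{\nu\log\nu})$ for both beams simultaneously. These schemes do not use the positions of the photons.
\end{theorem}

\begin{theorem}\label{thm:energy}
For every pattern and every~$F$ there is $c>0$ such that, for large~$\nu$, all admissible schemes satisfy $\nu\,\E\int_0^Tf_t^i(1-x_t^i)\,dt\geqslant c\,\nu^{2/3}$.
\end{theorem}

\begin{proof}[Proofs]
The lower bounds are proved in appendices~\ref{app:sharp} and~\ref{app:null}. The upper bounds follow from lemma~\ref{lem:scheme} below. For theorem~\ref{thm:sharp} we let $\kappa_r\to\kappa$ sufficiently slowly as $\nu\to\infty$.
\end{proof}

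\begin{corollary}
Under a nondegenerate fade, the pairs $(v^a,v^b)$ for which some schemes achieve $D^i\leqslant(v^i+o(1))\nu^{2/3}$ form the quadrant $[V,\infty)^2$. This set is unchanged if each station is given, at no cost, the path of~$\phi$ and instantaneous feedback of the detection times of its own beam.
\end{corollary}
\begin{proof}
The first claim restates theorem~\ref{thm:sharp}. The reduction in Step~I of appendix~\ref{app:sharp} already grants the extra information.
\end{proof}

\begin{corollary}
The smallest possible deficit has exact order~$\nu^{2/3}$ if and only if $\sqrt{\log(1/g)}$ is finite and Lipschitz. Among patterns with a given~$\rho$, the constant~$V$ is largest for the Gaussian beam, for which
\begin{equation*}
V=3\left(\frac{\rho q}{2e^2}\right)^{1/3}\int_0^T\E\bigl[(f_t^i)^{2/3}\bigr]dt
\end{equation*}
\end{corollary}
\begin{proof}
We have $V>0$ exactly when $\kappa<\infty$. Moreover $\kappa\geqslant4\rho$, and the Gaussian beam has $\kappa_r=4\rho$ for every~$r$.
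\end{proof}

\begin{remark}
With $m\equiv1$, the quantity in theorem~\ref{thm:energy} is the energy lost to mispointing, which is the criterion of~\cite{Komaee}. For the Airy pattern it is at least of order~$\nu^{2/3}$, while the lost throughput has order~$\sqrt{\nu\log\nu}$. Energy therefore does not predict even the exponent of the capacity cost.
\end{remark}

We now describe the scheme for one beam. Both beams run it at the same time.

\smallskip
\noindent\textit{Timing.} Time is divided into numbered slots of length $10e\log\nu/(\nu f_-)$, and each slot into equal chips of length at most~$\nu^{-4}$. A cycle consists of $6\lceil\sqrt{\nu/\log\nu}\,\rceil$ slots. Its length~$\Delta$ has order~$\sqrt{\log\nu/\nu}$, and cycle~$k$ starts at $t_k=k\Delta$. A station is \textit{active} in every slot except those it \textit{darkens} ($m=0$) under the rules below. The opposite station reads a slot without photons as dark.

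\smallskip
\noindent\textit{Symbols.} In cycle~$k$ the transmitter has a central heading $\hat\phi_k-\hat z_k$, and both stations know an estimate~$\hat f_k$ of the fade. Initially $(\hat\phi_0,\hat z_0,\hat f_0)=(\phi_0,0,F(0))$. Each chip of an active slot carries one of six symbols. The symbol \textit{on} has $m=1$ at the central heading, and \textit{off} has $m=0$. The four \textit{probes} have $m=1$ with the heading displaced by $d_{l,\pm}$, $l=1,2$. Each probe has probability~$\alpha$, and \textit{on} has probability $e^{-1}-4\alpha x_*$, where $x_*\in(0,1)$ is a parameter. We take $\alpha=\alpha_k$ in the first third of the cycle and $\alpha=0$ in the rest.

\smallskip
\noindent\textit{Data.} The bits are sent in blocks of $n=\lfloor\nu f_-\Delta/20\rfloor$. For each block, each of its $2^n$ values, and each chip, $U$ supplies an independent uniform variable, which is converted to a symbol with the current probabilities. The transmitter sends the symbols of the true value. The receiver keeps a score for every value, starting from zero. A photon adds $1$, $1+\log x_*$, or~$-\infty$, according to whether that value has \textit{on}, a probe, or \textit{off} in the photon's chip. The first value to reach $n\log2+5\log\nu$ is accepted. The receiver then darkens its own beam in the next even slot, and the next block starts when that slot ends.

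\smallskip
\noindent\textit{Reports.} Having accepted the blocks that meet the first third of cycle~$k$, the receiver knows the number $N_{l,\pm}$ of photons produced there by each probe. It sets $\hat f_{k+1}$ equal to $3e/(\nu\Delta)$ times the count in the second third, rounded down to a multiple of~$\nu^{-1/4}$. In the last third it reports the five integers $N_{l,\pm}$ and $\nu^{1/4}\hat f_{k+1}$. To do so it darkens one slot in each of five fixed, disjoint groups of $\lfloor\nu^{1/3}\rfloor+1$ odd slots.

\smallskip
\noindent\textit{Control.} At the end of the cycle the transmitter sets
\begin{equation}\label{eq:update}
\hat z_{k+1}=\hat z_k+\mu_kY_k,\qquad Y_{k,l}=\frac{3(N_{l,+}-N_{l,-})}{\nu\hat f_k\alpha_k\Delta\,\Gamma}
\end{equation}
A station that cannot carry out an instruction stays dark from then on.

\smallskip
Let $\n_1,\n_2$ be the coordinate vectors. We use two choices of the parameters.

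\smallskip
\noindent\textit{Design I.} Fix~$r$ with $0<g(r)<1$ and $\kappa_r>0$. Put $\omega_k=\omega_{\kappa_r}(\hat f_k)$ and
\begin{equation*}
d_{l,\pm}=\pm r\n_l,\quad x_*=g(r),\quad\Gamma=2g'(r),\quad\alpha_k=\frac{6x_*\omega_k^2}{q\nu\hat f_k\Gamma^2},\quad\mu_k=\omega_k\Delta
\end{equation*}
A station obtains $\hat\phi_{k+1}$ by averaging its heading minus the photon position over the photons it detects in the second third of cycle~$k$.

\smallskip
\noindent\textit{Design II.} Let $r_0$ be a simple zero and $A\geqslant1$ a constant. Put $\hat\phi_k=\phi_0$, $\mu_k=1$, and
\begin{equation*}
d_{l,\pm}=(r_0\pm\sqrt\Delta)\n_l,\quad x_*=\frac1\nu,\quad\Gamma=4\varphi'(r_0)^2\sqrt\Delta,\quad\alpha_k=\frac{A}{\nu\hat f_k\Delta^2}
\end{equation*}
The probability $\alpha_k$ has order~$\nu^{-1/3}$ in Design~I and order~$1/\log\nu$ in Design~II.

\begin{lemma}\label{lem:scheme}
Design~I gives $D^i\leqslant(V_r+o(1))\nu^{2/3}$ for $i=a,b$, where $V_r$ is~\eqref{eq:V} with $\kappa_r$ in place of~$\kappa$. For a sufficiently large constant~$A$, Design~II gives $D^i=O(\sqrt{\nu\log\nu})$ for $i=a,b$.
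\end{lemma}
\begin{proof}
See appendix~\ref{app:scheme}.
\end{proof}

\section{Conclusion}
We have treated the data and the tracking of a cooperative link as one optimization problem, in an idealized high-power model with Brownian boresight drift. Under a nondegenerate fade, the coefficient of~$\nu^{2/3}$ in the lost throughput is given by~\eqref{eq:V}. At this order the two directions do not compete, and a separate feedback link does not help. A beam whose amplitude has a simple zero reduces the loss to order~$\sqrt{\nu\log\nu}$, and no pattern in our class achieves a smaller order. We have not determined the constant in that regime, or closed the factor of two when there is no fade. The schemes steer the beam at the chip rate, so the effects of finite steering bandwidth and of background light also remain open.

\appendix
\section{Proof of the Lower Bounds in Theorem~\ref{thm:sharp}}\label{app:sharp}
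Write $H(x)=-x\log x$ and $L=\log(1/g)$. The assumptions on the pattern give, for $x=mg(\xi)$ and with $0\cdot\infty=0$,
\begin{equation}\label{eq:basic}
\min(\|\xi\|,1)^2\leqslant C(1-g(\xi))\leqslant CL(\xi),\qquad xL(\xi)\leqslant H(x)
\end{equation}
The proof has four steps. The first is also used in appendix~\ref{app:null}.

\medskip
\noindent Step I: We bound the deficit from below by a running cost. Consider beam~$a$ and drop its superscript. Let $N$ count its photons. Let $\Upsilon$ consist of $U$, $W^b$, the paths of $\phi^a,\phi^b,z^b,f^b$, the candidates and thinning variables of beam~$b$, and the Gaussian position noises at both stations, listed in order of detection.

The observations and actions of station~$b$ are causal functions of~$N$, given~$\Upsilon$. Those of station~$a$ are causal functions of~$N$, given $\Upsilon$ and~$W$. Hence $\xi_t=z_t-u_t$, where $(m_t,u_t)$ is a predictable functional of $(N,W,\Upsilon)$, and $\hat W$ is a function of $(N,\Upsilon)$. The law of the system is $P=Z_T(\lambda)P_0$, where $N,W,\Upsilon,w,\beta$ are independent under~$P_0$. Let $\F_t$ be generated by $W$, $\Upsilon$, and the paths of $N,w,\beta$ up to time~$t$. The processes $w$ and~$\beta$ are Wiener processes in this filtration under both measures.

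Let $\nu f_t\hat x_t$ be the intensity of~$N$ given its own past, $\Upsilon$, and the whole path of~$\beta$. Applying~\eqref{eq:MI} conditionally on $(\Upsilon,\beta)$, we get
\begin{equation*}
I(W;\hat W)\leqslant I(W,w;N\,|\,\Upsilon,\beta)=\nu\,\E\int_0^Tf_t\bigl(H(\hat x_t)-H(x_t)\bigr)dt
\end{equation*}
If $W$ and $\hat W$ were independent, we would have $\Pr\{K=k\}=2^{-k-1}$ and so $\E[2^{(1-1/\nu)K}]\leqslant\nu$. The variational inequality for relative entropy therefore gives $(1-1/\nu)B\leqslant I(W;\hat W)+\log\nu$. Also $H(\hat x)\leqslant e^{-1}-\frac12(\hat x-e^{-1})^2$, because $H''\leqslant-1$ on $(0,1]$. It follows that
\begin{equation}\label{eq:cost}
D\geqslant\nu\,\E\int_0^Tf_t\ell_t\,dt-C\log\nu,\qquad\ell_t=H(x_t)+\tfrac12(\hat x_t-e^{-1})^2
\end{equation}
For an interval~$\mathscr I$, the variable $\int_{\mathscr I}f_t^{-1}dN_t$ differs from each of $\nu\int_{\mathscr I}x_t\,dt$ and $\nu\int_{\mathscr I}\hat x_t\,dt$ by a martingale increment, in the respective filtration, with second moment at most $\nu|\mathscr I|/f_-$. Thus the duty cycle is close to~$1/e$:
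\begin{equation}\label{eq:duty}
\E\left[\Bigl(\frac1{|\mathscr I|}\int_{\mathscr I}(x_t-e^{-1})\,dt\Bigr)^2\right]\leqslant\frac{C}{|\mathscr I|}\Bigl(\frac1\nu+\E\int_{\mathscr I}\ell_t\,dt\Bigr)
\end{equation}

\medskip
\noindent Step II: We split the cost into a tracking part and an information part. If $\kappa=\infty$, the theorem's lower bound follows from~\eqref{eq:cost}. So let $\kappa<\infty$. Then $g>0$, and $\gamma=\nabla L$ satisfies $\|\gamma\|^2\leqslant\kappa L$. Put
\begin{equation*}
\tau=\nu^{-1/3},\qquad\chi=\tau^{-5/4},\qquad\delta=\tau^{3/8}
\end{equation*}
It suffices to consider sequences of schemes with $D\leqslant C\nu^{2/3}$. For these, $\E\int_0^T\ell_t\,dt=O(\tau)$.

Let $S(\xi)=\xi/\sqrt{1+\|\xi\|^2}$ and $\Psi(y)=\delta^2(\sqrt{1+\|y\|^2/\delta^2}-1)$. We extract the slow part~$p_t$ of the pointing error by
\begin{equation}\label{eq:filter}
\dot y_t=\chi x_t\bigl(S(\xi_t)-y_t\bigr),\quad y_0=0,\qquad p_t=\nabla\Psi(y_t)=\delta S(y_t/\delta)
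\end{equation}
Then $\|y_t\|\leqslant1$, $\|p_t\|\leqslant\min(\delta,\|y_t\|)$, and $\|\dot p_t\|\leqslant\|\dot y_t\|\leqslant2\chi$. We omit the argument~$\xi_t$ of $S$, $\gamma$, and~$L$. By~\eqref{eq:filter},
\begin{equation*}
x\|S\|^2=x\|S-y\|^2+x\|y\|^2+\chi^{-1}\tfrac{d}{dt}\|y\|^2
\end{equation*}
and $x\|S\|^2\leqslant CH(x)$ by~\eqref{eq:basic}. Hence
\begin{equation}\label{eq:energy}
\E\int_0^Tx_t\bigl(\|S-y_t\|^2+\|p_t\|^2\bigr)dt=O(\tau)
\end{equation}
Next, divide $[0,T]$ into equal intervals with length of order~$\tau^2$. On each of them the expected oscillation of $f\|p\|^2$ is $O(\delta\chi\tau^2+\delta^2\tau)=o(\tau)$. Freezing this factor on each interval and using~\eqref{eq:duty}, we find
\begin{equation}\label{eq:average}
\E\int_0^Tf_t(x_t-e^{-1})\|p_t\|^2dt=O(\delta^2\sqrt\tau)+o(\tau)=o(\tau)
\end{equation}
In particular, $\E\int_0^T\|p_t\|^2dt=O(\tau)$.

For all~$\xi$ and all $\|p\|\leqslant\delta$ we have
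\begin{equation}\label{eq:pointwise}
\rho\|p\|^2+2\rho\,p\cdot(S-p)+\kappa^{-1}\|\gamma-2\rho p\|^2\leqslant L+C\sqrt\delta\,\bigl(L+\|p\|^2\bigr)
\end{equation}
Indeed, if $\|\xi\|\leqslant\sqrt\delta$, then $S$, $\gamma$, and~$L$ equal $\xi$, $2\rho\xi$, and $\rho\|\xi\|^2$ up to relative errors~$O(\delta)$. In this case \eqref{eq:pointwise} follows from $\kappa\geqslant4\rho$ and the expansion of $\|p+(\xi-p)\|^2$. If $\|\xi\|>\sqrt\delta$, then $\|p\|\leqslant C\sqrt{\delta L}$. All terms containing~$p$ are then $O(\sqrt\delta L)$, and $\kappa^{-1}\|\gamma\|^2\leqslant L$.

We multiply~\eqref{eq:pointwise} by~$\lambda_t$, integrate, and take expectations. Since $p\cdot(y-p)\geqslant0$, the cross term satisfies $x\,p\cdot(S-p)\geqslant\chi^{-1}\frac{d}{dt}\Psi(y)$. It\^o's formula gives
\begin{equation*}
\E\int_0^Tf_t\,d\Psi(y_t)=\E[f_T\Psi(y_T)]-\tfrac12\E\int_0^T\Psi(y_t)F''(\beta_t)\,dt\geqslant-C
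\end{equation*}
and $\chi^{-1}=o(\tau)$. With $\iota_t=\lambda_t\|\gamma-2\rho p_t\|^2$, equations \eqref{eq:basic}, \eqref{eq:energy}, and~\eqref{eq:average} now yield
\begin{equation}\label{eq:split}
\nu\,\E\int_0^Tf_tH(x_t)\,dt\geqslant\frac{\nu\rho}{e}\,\E\int_0^Tf_t\|p_t\|^2dt+\frac1\kappa\,\E\int_0^T\iota_t\,dt-o(\nu\tau)
\end{equation}
Both terms on the right are therefore $O(\nu\tau)$.

\medskip
\noindent Step III: We prove an inequality of van Trees type for~$p_t$. The idea is to perturb the offset and the fade together, so that the slow part of the error leaves no trace in the counts. Fix $t\geqslant\tau\log\nu$, and put $t_0=t-\tau\log\nu$ and $\omega=\omega_\kappa(f_{t_0})$. Let $\sigma=F'/F$ and $\mathcal{A}_t=\{|\sigma(\beta_{t_0})|\geqslant1/\log\nu\}$. On~$\mathcal A_t$, for $s\in[t_0,t]$ and a coordinate $l\in\{1,2\}$, define
\begin{equation*}
h_s=\frac q\omega\bigl(e^{-\omega(t-s)}-e^{-\omega(t-t_0)}\bigr),\qquad v_s=\frac{2\rho\,p_{s,l}\,h_s}{\sigma(\beta_{t_0})}
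\end{equation*}
Both vanish at~$t_0$ and are taken to be zero earlier. Since $\omega$ has order~$1/\tau$, we have $0\leqslant h\leqslant C\tau$, $0\leqslant\dot h\leqslant q$, and $h_t=(1-o(1))q/\omega$.

Let $\partial$ denote the derivative at $\epsilon=0$ when $z$ is replaced by $z+\epsilon h\n_l$, with $N,W,\Upsilon,\beta$, and hence $m$ and~$u$, held fixed. Then $\partial\lambda=-\lambda\gamma_lh$. Gaussian integration by parts in~$w$ under~$P_0$, applied to $p_{t,l}Z_t(\lambda)$, gives
\begin{equation*}
\E[\partial p_{t,l}\,|\,\F_{t_0}]=\E\Bigl[p_{t,l}\Bigl(\int_{t_0}^t\frac{\dot h}{\sqrt q}\,dw_l+\int_{t_0}^t\gamma_lh\,(dN-\lambda\,ds)\Bigr)\Bigm|\F_{t_0}\Bigr]
\end{equation*}
Given $N$, $w$, and~$\F_{t_0}$, the quantities $p$ and~$v$ are deterministic. We may therefore also integrate by parts in~$\beta$, in the direction~$v$:
\begin{equation*}
0=\E\Bigl[p_{t,l}\Bigl(\int_{t_0}^t\dot v\,d\beta-\int_{t_0}^t\sigma(\beta_s)v\,(dN-\lambda\,ds)\Bigr)\Bigm|\F_{t_0}\Bigr]
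\end{equation*}
Both identities are derivatives of the Cameron--Martin formula. Differentiation under the expectation is valid because, for fixed~$\nu$, $\dot h$ and~$\dot v$ are bounded and the derivatives of $p_{t,l}Z_t(\lambda)$ grow at most exponentially in~$N_t$.

We add the two identities and use $X^2\geqslant2XY-Y^2$ with $X=p_{t,l}$. The integrals with respect to $w$, $\beta$, and the compensated counts are orthogonal under~$P$, so
\begin{equation}\label{eq:vt}
\E[p_{t,l}^2|\F_{t_0}]\geqslant\E\Bigl[2\,\partial p_{t,l}-\int_{t_0}^t\Bigl(\frac{\dot h^2}{q}+\dot v^2+\lambda\bigl(\gamma_lh-\sigma(\beta_s)v\bigr)^2\Bigr)ds\Bigm|\F_{t_0}\Bigr]
\end{equation}
The right side is finite because $\lambda\|\gamma\|^2\leqslant\kappa\nu fH(x)$.

\medskip
\noindent Step IV: We evaluate~\eqref{eq:vt}. Call a family of random variables~$R_t$ \textit{negligible} if $\int\E|R_t|\,dt=o(\tau)$. Integrals over~$t$ without limits run over $[\tau\log\nu,T]$.

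By~\eqref{eq:filter}, $\eta=\partial y-h\n_l$ vanishes at~$t_0$ and solves
\begin{equation*}
\dot\eta=-\chi x\eta-\dot h\n_l+\chi xh\bigl((\nabla S-I)\n_l-\gamma_l(S-y)\bigr)
\end{equation*}
The last bracket has norm at most~$C\sqrt L$, and $x\sqrt L\leqslant\sqrt{H(x)}$. Therefore
\begin{equation*}
\|\eta_t\|\leqslant q\tau^{9/8}+C\tau\exp\Bigl(-\chi\int_{t-\tau^{9/8}}^tx_s\,ds\Bigr)+C\chi\tau\int_{t_0}^t\sqrt{H(x_s)}\,ds
\end{equation*}
By~\eqref{eq:duty}, the integral in the exponent exceeds $\tau^{9/8}/4$ outside a set of vanishing $dt\times P$ measure, and $\chi\tau^{9/8}\to\infty$. The last term has integrated expectation $O(\tau^{5/4}\log\nu)$. Thus $\|\eta_t\|$ is negligible. Also $p_t/\delta\to0$ in $dt\times P$ measure, so the bounded matrix $\nabla^2\Psi(y_t)$ tends to~$I$ in measure. As $\partial p_t=\nabla^2\Psi(y_t)(h_t\n_l+\eta_t)$, the difference $\partial p_{t,l}-q/\omega$ is negligible.

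Next, $\int_{t_0}^t\dot h^2/q\,ds\leqslant q/(2\omega)$. The term
\begin{equation*}
\int_{t_0}^t\dot v^2ds\leqslant C\log^2\nu\,\Bigl(\delta^2\tau+\tau^2\chi^2\int_{t_0}^tx\|S-y\|^2ds\Bigr)
\end{equation*}
has integrated expectation $O(\tau^{3/2}\log^3\nu)$ by~\eqref{eq:energy}. Finally,
\begin{equation*}
\gamma_lh-\sigma(\beta_s)v=h(\gamma_l-2\rho p_{s,l})-2\rho p_{s,l}h\Bigl(\frac{\sigma(\beta_s)}{\sigma(\beta_{t_0})}-1\Bigr)
\end{equation*}
Since $\sigma$ is Lipschitz, the square of the last term, integrated against $\lambda\,ds$, has expectation $O(\nu\delta^2\tau^4\log^4\nu)=O(\tau^{7/4}\log^4\nu)$. We apply $(X+Y)^2\leqslant(1+1/\log\nu)X^2+(1+\log\nu)Y^2$ and sum~\eqref{eq:vt} over~$l$. On~$\mathcal A_t$ this gives
\begin{equation}\label{eq:vt2}
\E\Bigl[\|p_t\|^2+\Bigl(1+\frac1{\log\nu}\Bigr)\int_{t_0}^th_s^2\iota_s\,ds\Bigm|\F_{t_0}\Bigr]\geqslant\frac{3q}{\omega}-R_t
\end{equation}
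with $R_t$ negligible.

Multiply~\eqref{eq:vt2} by $1_{\mathcal A_t}\nu\rho f_{t_0}/e$, take expectations, and integrate over~$t$. By~\eqref{eq:omega},
\begin{equation*}
\frac{\nu\rho f_{t_0}}{e}\,h_s^2\leqslant\frac{2\omega}{\kappa}\,e^{-2\omega(t-s)}
\end{equation*}
Except on an event whose probability is smaller than every power of~$1/\nu$, the fade varies by at most~$\tau^{1/4}$ on every interval of length~$\tau\log\nu$. That event can be ignored, because $\iota\leqslant C\nu$ and $\|p\|\leqslant1$. Outside it, $f_{t_0}=(1+o(1))f_t$, and the total weight of~$\iota_s$ after integration over~$t$ is at most $(1+o(1))/\kappa$. If the fade is nondegenerate, then $P(\mathcal A_t)\to1$ for every $t>0$. Using~\eqref{eq:omega} again, we obtain
\begin{equation}\label{eq:final}
\frac{\nu\rho}{e}\,\E\int_0^Tf_t\|p_t\|^2dt+\frac1\kappa\,\E\int_0^T\iota_t\,dt\geqslant(V-o(1))\nu^{2/3}
\end{equation}
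Together with~\eqref{eq:cost} and~\eqref{eq:split}, this proves the sharp bound.

For a general~$F$, repeat Steps III and~IV with $v=0$ and without the event~$\mathcal A_t$. We get~\eqref{eq:final} with $\iota$ replaced by $\lambda\|\gamma\|^2\leqslant\kappa\nu fH(x)$. By this inequality, \eqref{eq:cost}, and~\eqref{eq:split}, each of the two terms on the left is at most $D+o(\nu^{2/3})$. This gives the bound with~$V/2$.\qed

\section{Proof of the Lower Bounds in Theorems~\ref{thm:null} and~\ref{thm:energy}}\label{app:null}
We keep the setting of Step~I above, with $\kappa$ now unrestricted. Put $\tau=\sqrt{\log\nu/\nu}$ and $\zeta=\nu^{-1/5}$.

\medskip
\noindent Step I: Suppose the lower bound of theorem~\ref{thm:null} fails. By~\eqref{eq:cost}, some sequence of schemes has $\E\int_0^T\ell_t\,dt=o(\tau)$. We can then choose an interval $\mathscr I=[t_0,t_0+\tau]$ and numbers $\epsilon\to0$ such that $\E\int_{\mathscr I}\ell_t\,dt=o(\epsilon\tau^2)$. Let $\vartheta$ be the first time $t\in\mathscr I$ at which
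\begin{equation}\label{eq:stop}
\int_{t_0}^tH(x_s)\,ds\geqslant\epsilon\tau^2\qquad\text{or}\qquad\|z_t-z_{t_0}\|\geqslant\zeta
\end{equation}
and let $\vartheta=t_0+\tau$ if there is none. By Markov's inequality, \eqref{eq:duty}, and $\tau=o(\zeta^2)$, the event
\begin{equation*}
\mathcal E=\Bigl\{\vartheta=t_0+\tau,\ \int_{\mathscr I}x_t\,dt\geqslant\tau/4\Bigr\}\in\F_\vartheta
\end{equation*}
has $P(\mathcal E)\to1$. On~$\mathcal E$, by~\eqref{eq:basic}, the times with $\|\xi_t\|^2>\sqrt\epsilon\,\tau$ contribute at most $C\sqrt\epsilon\,\tau$ to $\int_{\mathscr I}x_t\,dt$. So on~$\mathcal E$ the set
\begin{equation}\label{eq:close}
\{t\in\mathscr I:\|\xi_t\|^2\leqslant\sqrt\epsilon\,\tau\}
\end{equation}
has length at least~$\tau/5$.

\medskip
\noindent Step II: We compare the link with one whose photons ignore the drift after~$t_0$. On~$\mathscr I$ put $\xi_t'=z_{t_0}-u_t$ and $x_t'=m_tg(\xi_t')1\{g(\xi_t')>\zeta\}$, and put $x'=x$ before~$t_0$. Let $\lambda'=\nu fx'$ and $P'=Z_{t_0+\tau}(\lambda')P_0$. Under~$P'$ the increment $z_t-z_{t_0}$ is Gaussian and independent of~$\xi_t'$. Hence
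\begin{equation*}
P'\bigl\{\|\xi_t\|^2\leqslant\sqrt\epsilon\,\tau\bigr\}\leqslant\min\Bigl(1,\frac{\sqrt\epsilon\,\tau}{2q(t-t_0)}\Bigr)
\end{equation*}
The expected length of~\eqref{eq:close} under~$P'$ is therefore~$o(\tau)$, and $P'(\mathcal E)\to0$.

\medskip
\noindent Step III: We show that $P$ and~$P'$ are close on~$\F_\vartheta$. Let $t_0\leqslant t\leqslant\vartheta$. Since $\|\nabla\varphi(\xi)\|\leqslant C\min(\|\xi\|,1)$ and $\|\xi_t-\xi_t'\|\leqslant\zeta$,
\begin{equation}\label{eq:amp}
\bigl(\varphi(\xi_t)-\varphi(\xi_t')\bigr)^2\leqslant C\zeta^2\bigl(1-g(\xi_t)+\zeta^2\bigr)
\end{equation}
If $g(\xi_t')\leqslant\zeta$, then $x_t'=0$ and $x_t\leqslant4\zeta$, so $x_t\leqslant CH(x_t)/\log\nu$. Otherwise $g(\xi_t)\geqslant\zeta/4$, and \eqref{eq:basic} gives $m_t(1-g(\xi_t))\leqslant4H(x_t)/\zeta$. In both cases
\begin{equation*}
\bigl(\sqrt{x_t}-\sqrt{x_t'}\bigr)^2\leqslant CH(x_t)/\log\nu+C\zeta^4
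\end{equation*}
Since $\nu\tau^2=\log\nu$, on every path we have
\begin{equation*}
\Lambda\triangleq\int_0^\vartheta\bigl(\sqrt{\lambda_t}-\sqrt{\lambda_t'}\bigr)^2dt\leqslant C\epsilon+C\nu\tau\zeta^4\to0
\end{equation*}
By~\eqref{eq:Z}, $\sqrt{Z_\vartheta(\lambda)Z_\vartheta(\lambda')}=Z_\vartheta(\sqrt{\lambda\lambda'})\,e^{-\Lambda/2}$. Its expectation under~$P_0$, which is the Hellinger affinity of $P$ and~$P'$ on~$\F_\vartheta$, tends to~$1$. Hence $P(\mathcal E)-P'(\mathcal E)\to0$. This contradicts Steps I and~II, and proves the lower bound of theorem~\ref{thm:null}.

\medskip
\noindent Step IV: Suppose theorem~\ref{thm:energy} fails, so that $\E\int_0^T(1-x_t)\,dt=o(\nu^{-1/3})$ along some sequence. Now take $\tau=\epsilon\nu^{-1/3}$ and $\zeta=\nu^{-1/6}$. If $\epsilon\to0$ slowly enough, some interval~$\mathscr I$ of length~$\tau$ has $\E\int_{\mathscr I}(1-x_t)\,dt=o(\epsilon\tau^2)$. Define~$\vartheta$ by~\eqref{eq:stop} with $1-x$ in place of~$H(x)$, and let $\mathcal E=\{\vartheta=t_0+\tau\}$ and $x_t'=m_tg(\xi_t')$. Again $P(\mathcal E)\to1$. As $1-g\leqslant1-x$, the set~\eqref{eq:close} has length at least~$\tau/5$ on~$\mathcal E$, so $P'(\mathcal E)\to0$ by Step~II. But \eqref{eq:amp} gives $\Lambda\leqslant C\nu\zeta^2(\epsilon\tau^2+\zeta^2\tau)=O(\epsilon)$, and we reach the same contradiction.\qed

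\section{Proof of Lemma~\ref{lem:scheme}}\label{app:scheme}
With probability $1-O(\nu^{-2})$, no chip contains two candidates of the same beam. On that event the scheme can be coupled to one in which the symbols of all block values are drawn afresh at each candidate. We analyze this version, in the filtration that reveals those symbols at the time of the candidate. We count at most $C\nu$ delivered bits, so the coupling affects our bounds by~$o(1)$.

Let $\bar\xi_t=\hat\phi_k-\hat z_k-\phi_t+z_t$ be the error of the central heading during cycle~$k$, and let $\bar\xi_k$ be its value at the start of that cycle, after the update. In an active slot, \textit{on} photons have intensity $\nu f_t(e^{-1}-4\alpha x_*)g(\bar\xi_t)$, and those of a probe have intensity $\nu f_t\alpha g(\bar\xi_t+d_{l,\pm})$. Let $\varrho_k$ be the oscillation of $z-\phi$ over cycle~$k$. For every~$p$ we have $\|\varrho_k\|_p\leqslant C_p\sqrt\Delta$.

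Taylor's formula gives, in both designs,
\begin{equation}\label{eq:slope}
g(\xi+d_{l,+})-g(\xi+d_{l,-})=\Gamma\bigl(\xi_l+O(\|\xi\|^2+\Delta)\bigr)
\end{equation}
For Design~II, this follows by integrating the $l$th partial derivative of~$g$, which equals $2\varphi'(r_0)^2y_l+O(\|y\|^2)$ at $r_0\n_l+y$. Similarly,
\begin{equation}\label{eq:sum}
\sum_{l,\pm}g(\xi+d_{l,\pm})=\begin{cases}4x_*+O(\|\xi\|^2)&\text{in Design I}\\ O(\|\xi\|^2+\Delta)&\text{in Design II}\end{cases}
\end{equation}

\medskip
\noindent Step I: Let $\vartheta$ be the first time at which one of the following failures occurs for either beam.
\begin{enumerate}
\item[F-1)] $\|\bar\xi_t\|>\nu^{-1/8}$.
\item[F-2)] One of $\phi,z,f$ moves by more than~$\nu^{-1/5}$ within a cycle.
\item[F-3)] An active slot ends without a photon, a slot has more than $C_1\log\nu$ photons, or a count $N_{l,\pm}$ exceeds~$\nu^{1/3}$. Here $C_1$ is a large constant.
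\item[F-4)] A wrong block value reaches the threshold.
\item[F-5)] At the end of a second third, $\hat f_{k+1}$ misses the current fade by more than~$\nu^{-1/5}$, or, in Design~I, $\hat\phi_{k+1}$ misses the current~$\phi$ by more than~$\nu^{-1/5}$.
\end{enumerate}

Before~$\vartheta$ the scheme runs as described. Dark slots are read correctly. A cycle has $O(\nu\Delta)$ photons and each accepted block needs at least $n\log2$ of them, so there are $O(1)$ blocks and dark slots per cycle. By (F-5), a second third has at least $\nu f_-\Delta/10\geqslant2n$ photons, each adding~$1$ to the true score. By induction on the cycle, a block still undecided at the end of a first third has received probe photons only in the current cycle. Its true score is thus at least $-4\nu^{1/3}\log\nu$, and it is accepted during the second third. The report is therefore ready on time and correct.

The probability that the first failure in $[0,T]$ is one of (F-2)--(F-5) is $O(\nu^{-2})$. For (F-2) this is a Gaussian tail bound. For (F-3) it follows from Poisson tail bounds. Indeed, an active slot has intensity between $\nu f_-/(2e)$ and~$\nu f_+$, so it is empty with probability at most~$\nu^{-5}$. By~\eqref{eq:sum}, the probe counts of a cycle have compensators $O(\nu^{1/4})$.

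For (F-4), each photon multiplies the exponential of a wrong value's score by an independent factor with mean
\begin{equation*}
(e^{-1}-4\alpha x_*)e+4\alpha\,ex_*=1
\end{equation*}
By the maximal inequality for nonnegative martingales and a union bound over values, a block fails with probability at most~$\nu^{-5}$. For (F-5), each error is bounded by a bias $O(\nu^{-1/4})$, an oscillation over one cycle, and a Poisson or Gaussian sampling error. The last two have $L^p$ norms $O(\nu^{-1/4}\log\nu)$ for every~$p$, so Markov's inequality applies.

\medskip
\noindent Step II: We analyze the loop. Let $\mathcal G_k$ be the event that no failure occurs in cycles $0,\dots,k-1$. Let $M_k$ be the martingale part of~$Y_k$, obtained by compensating the counts in~\eqref{eq:update} and stopping at~$\vartheta$. Before~$\vartheta$ we have $f_t/\hat f_k=1+O(\nu^{-1/5})$, and the dark fraction of a cycle is $O(\nu^{-1/3})$. By~\eqref{eq:slope}, on~$\mathcal G_{k+1}$,
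\begin{equation}\label{eq:Y}
Y_k=\bar\xi_k+M_k+O\bigl(\varrho_k+\nu^{-1/8}\|\bar\xi_k\|+\Delta\bigr)
\end{equation}
with a constant independent of~$A$. We fix $p=48$.

In Design~II, $\bar\xi_{k+1}=\bar\xi_k-Y_k+O(\varrho_k)$. The jumps of~$M_k$ have size $O(\sqrt\Delta/A)$. By~\eqref{eq:sum}, its predictable variation is at most $CA^{-1}(\Delta+\|\bar\xi_k\|^2+\varrho_k^2)1_{\mathcal G_k}$. So \eqref{eq:BR} and~\eqref{eq:Y} give
\begin{equation*}
\|\bar\xi_{k+1}1_{\mathcal G_{k+1}}\|_p\leqslant C\bigl(A^{-1/2}+\nu^{-1/8}\bigr)\|\bar\xi_k1_{\mathcal G_k}\|_p+C\sqrt\Delta
\end{equation*}
Choose~$A$ so that the first coefficient is eventually at most~$1/2$. Since $\bar\xi_0=0$,
\begin{equation}\label{eq:momII}
\|\bar\xi_k1_{\mathcal G_k}\|_p\leqslant C\sqrt\Delta
\end{equation}

In Design~I, define
\begin{equation*}
X_0=0,\qquad X_{k+1}=(1-\mu_k)X_k+\eta_k,\qquad\eta_k=z_{t_{k+1}}-z_{t_k}-\mu_kM_k
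\end{equation*}
where the gain is frozen after a failure. Thus $\mu_k$ is known at time~$t_k$ and always has order $\nu^{1/3}\Delta=o(1)$. By~\eqref{eq:Y}, on~$\mathcal G_{k+1}$ the error $z_{t_k}-\hat z_k$ obeys the same recursion up to a term $O(\mu_k\nu^{-1/5})$. Hence
\begin{equation}\label{eq:approx}
\bar\xi_k=X_k+O(\nu^{-1/5})\quad\text{on }\mathcal G_k
\end{equation}
The same holds for~$\bar\xi_t$ throughout cycle~$k$, up to time~$\vartheta$. Each coordinate of~$M_k$ has predictable variation at most
\begin{equation*}
(1+o(1))\frac{6x_*}{\nu\hat f_k\alpha_k\Delta\Gamma^2}=(1+o(1))\frac{q}{\omega_k^2\Delta}
\end{equation*}
and $M_k$ is orthogonal to the increment of~$z$. The $\eta_k$ are therefore martingale differences whose conditional mean square norm is at most $(4+o(1))q\Delta$. The jumps of~$\mu_kM_k$ are $O(\nu^{-1/3})$, so $\|\eta_k\|_p\leqslant C\sqrt\Delta$ by~\eqref{eq:BR}. Applying~\eqref{eq:Rio} to each coordinate and iterating, we find
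\begin{equation}\label{eq:momI}
\|X_k\|_p\leqslant C\nu^{-1/6}
\end{equation}

By \eqref{eq:momII}--\eqref{eq:momI}, in either design the probability that the first failure is (F-1) in a given cycle is at most $C(\nu^{1/8-1/6})^{48}=C\nu^{-2}$. There are $O(\sqrt\nu)$ cycles, so with Step~I we have
\begin{equation}\label{eq:fail}
\Pr\{\vartheta\leqslant T\}=O(\nu^{-3/2})
\end{equation}

\medskip
\noindent Step III: We count the delivered bits. Let $\Sigma$ be the total score earned by the true values of all blocks up to time $T\wedge\vartheta$, including photons that arrive after a block is accepted. By (F-3), $\Sigma\leqslant C\nu$. A block ends within three slots of its acceptance, so in the absence of failure it earns at most $n\log2+C\log\nu$. There are $O(1/\Delta)$ blocks, and all but the last are delivered correctly. Hence, on $\{\vartheta>T\}$,
\begin{equation*}
K\log2\geqslant\Sigma-C\bigl(n+\Delta^{-1}\log\nu\bigr)=\Sigma-O\bigl(\sqrt{\nu\log\nu}\bigr)
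\end{equation*}
In an active slot, the compensator of~$\Sigma$ grows at rate $\nu f_t(e^{-1}-Q_t)$, where
\begin{equation*}
Q_t=e^{-1}-(e^{-1}-4\alpha x_*)g(\bar\xi_t)-\alpha(1+\log x_*)\sum_{l,\pm}g(\bar\xi_t+d_{l,\pm})
\end{equation*}
The dark slots have total length $O(\log\nu/(\nu\Delta))$. Using~\eqref{eq:fail}, we obtain
\begin{equation}\label{eq:upper}
D\leqslant\nu\,\E\int_0^{T\wedge\vartheta}f_t|Q_t|\,dt+O\bigl(\sqrt{\nu\log\nu}\bigr)
\end{equation}
In Design~II we have $\alpha\log\nu=O(1)$, so \eqref{eq:sum} gives $|Q_t|\leqslant C(\|\bar\xi_t\|^2+\Delta)$. Now \eqref{eq:momII} and~\eqref{eq:upper} show that $D=O(\nu\Delta)=O(\sqrt{\nu\log\nu})$.

\medskip
\noindent Step IV: It remains to compute the constant in Design~I. Write $\omega(\cdot)=\omega_{\kappa_r}(\cdot)$. Before~$\vartheta$, \eqref{eq:pattern} and~\eqref{eq:sum} give
\begin{equation}\label{eq:Q}
Q_t=(1+o(1))\,\frac\rho e\,\|\bar\xi_t\|^2+4\alpha H(x_*)
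\end{equation}
Probes are used in one third of each cycle. The second term of~\eqref{eq:Q} therefore contributes to~\eqref{eq:upper} at an average rate of at most
\begin{equation}\label{eq:probe}
(1+o(1))\,\tfrac43\nu\hat f_k\alpha_kH(x_*)=(1+o(1))\frac{2\,\omega(f_t)^2}{q\kappa_r}
\end{equation}

For the first term, let $t_k\geqslant2\nu^{-1/4}$ and choose~$k_0$ with $\nu^{-1/4}\leqslant t_k-t_{k_0}\leqslant2\nu^{-1/4}$. Put $\bar\omega=(1-\nu^{-1/10})\,\omega(f_{t_{k_0}})$. Let $\mathcal H_{k'}$ be the event that $\mu_{k_0},\dots,\mu_{k'}$ are all at least~$\bar\omega\Delta$. The oscillation of the fade over $[t_{k_0},t_k]$ has mean $O(\nu^{-1/8})$, so $\Pr(\mathcal H_k)\to1$ uniformly in~$k$. Let $s_{k'}$ be the conditional expectation of $\|X_{k'}\|^21_{\mathcal H_{k'}}$ given the history at~$t_{k_0}$. Step~II shows that
\begin{equation*}
s_{k'+1}\leqslant(1-\bar\omega\Delta)^2s_{k'}+(4+o(1))q\Delta
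\end{equation*}
Since $\bar\omega\Delta\to0$ and $\bar\omega\nu^{-1/4}\to\infty$, it follows that
\begin{equation*}
s_k\leqslant o(1)\|X_{k_0}\|^2+(2+o(1))\,q/\bar\omega
\end{equation*}
By~\eqref{eq:momI} and the Cauchy--Schwarz inequality, discarding the complement of~$\mathcal H_k$ and exchanging $f_t$ for $f_{t_{k_0}}$ change $\E[f_t\|X_k\|^2]$ by $o(\nu^{-1/3})$. With~\eqref{eq:approx}, we get for $t$ in cycle~$k$
\begin{equation}\label{eq:track}
\frac{\nu\rho}{e}\,\E\bigl[f_t\|\bar\xi_t\|^21_{\{t<\vartheta\}}\bigr]\leqslant(1+o(1))\,\E\Bigl[\frac{2\nu\rho qf_t}{e\,\omega(f_t)}\Bigr]
\end{equation}
The cycles with $t_k<2\nu^{-1/4}$ contribute $o(\nu^{2/3})$ by~\eqref{eq:momI}. We insert \eqref{eq:probe} and~\eqref{eq:track} into~\eqref{eq:upper} and use~\eqref{eq:omega} with $\kappa_r$ in place of~$\kappa$. This gives $D\leqslant(V_r+o(1))\nu^{2/3}$. The argument applies to each beam, and the lemma follows.\qed

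\end{document}
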